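# A Short Proof of the Moment Expansions Behind the Iterative Choice of a Bandwidth Matrix

Claude

*Autonomous unpublished manuscript*

## Introduction

The accuracy of a multivariate kernel density estimate depends mainly on its bandwidth matrix $H$. The iterative method of Horová and Zelinka (2007) selects a bandwidth by balancing the integrated variance against an estimate of the integrated square bias. This is the bias estimate of smoothed cross-validation (Hall et al. (1992), Duong and Hazelton (2005)) with the pilot bandwidth equal to $H$, as in the bootstrap of Taylor (1989). Horová, Koláček, Vopatová and Zelinka (hereafter HKVZ) carried the method over to full matrices; see also Horová et al. (2013). Their main result, Theorem 2, expands the mean and the variance of the bias estimate. Their Theorem 1 is a univariate analogue for derivatives. Both are stated without proof.

This note proves Theorem 2, with a misprint in its diagonal term corrected and with a smaller remainder in the variance. As in HKVZ, $H\to0$ and the second derivatives of the density are bounded, continuous and square integrable. Their normal kernel may be replaced by any even, square integrable density whose covariance matrix is a multiple of the identity. The same argument proves Theorem 1, with a sign and a constant corrected, for even kernels and a square integrable derivative $f^{(k+\nu)}$. The proof of Theorem 2 needs only the next section and does not use the univariate case.

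The customary tool for such results is Taylor expansion in Kronecker product notation. Here it would have to be carried to the fourth order, and its leading term would then have to be matched with that of the bias. We compute neither leading term. If $\kappa$ is the Fourier transform of the scaled kernel, the bias and its estimate correspond to the multipliers $(1-\kappa)^2$ and $\kappa^2(1-\kappa)^2$. Their difference and the square of the second are both at most $2(1-\kappa)^3$, so one scalar integral controls the main error in both moments.

The ingredients are classical. The count of covariances is due to Hoeffding (1948), and the Fourier form of the bias goes back to Watson and Leadbetter (1963). The closest argument known to us is that of Giné and Nickl (2008, Theorem 1) for the estimator of $\int f^2$ of Hall and Marron (1987). From it we take the use of the density of $X_1-X_2$, and the bound on the linear part of the variance by $\sup f$ and Plancherel's identity. We have not been able to consult the proofs in Horová and Zelinka (2007) and Horová et al. (2013), so our comparison is with the Taylor method and not with those texts.

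## Moments of a double sum

Let $X_1,\dots,X_n$, $n\ge2$, be independent with a bounded density $f$ on $\mathbf R^d$. We write

$$V(g)=\int g^2(x)\,dx,\qquad \mathcal Fg(t)=\int e^{it^Tx}g(x)\,dx,\qquad d\mu(t)=(2\pi)^{-d}|\mathcal Ff(t)|^2dt .$$

By Plancherel's identity, $\mu$ has total mass $V(f)<\infty$, and $X_1-X_2$ has the density

$$\rho(u)=\int f(x+u)f(x)\,dx=\int\cos(t^Tu)\,d\mu(t).$$

Thus $\rho$ is bounded and continuous, with $\rho(0)=V(f)$.

**Lemma.** *Let $W$ be even, bounded and integrable, and let $S=n^{-2}\sum_{i,j=1}^nW(X_i-X_j)$. Then*

$$ES=\frac{W(0)}n+\Big(1-\frac1n\Big)\int\mathcal FW\,d\mu, \tag{1}$$

$$\Big|\operatorname{var}S-\frac{2(n-1)}{n^3}\int W^2\rho\,\Big|\le\frac{4\sup f}{n}\int(\mathcal FW)^2d\mu. \tag{2}$$

*Proof.* Put $W_{ij}=W(X_i-X_j)$ and

$$\theta=EW_{12}=\int(W*f)f,\qquad G=E(W_{12}W_{13})=\int(W*f)^2f .$$

The inequalities $\theta^2\le G\le\sup f\cdot V(W*f)$ and Plancherel's identity give

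$$\theta=\int\mathcal FW\,d\mu,\qquad \theta^2\le G\le\sup f\int(\mathcal FW)^2d\mu .$$

Since $S=n^{-1}W(0)+2n^{-2}\sum_{i<j}W_{ij}$, we obtain (1). The last sum has $n(n-1)/2$ terms. Two terms without a common index are independent, and $n(n-1)(n-2)$ ordered pairs of terms share exactly one index. Hence

$$\operatorname{var}S=\frac{2(n-1)}{n^3}\Big(\int W^2\rho-\theta^2\Big)+\frac{4(n-1)(n-2)}{n^3}(G-\theta^2).$$

The contribution of $-\theta^2$ to the first summand lies in $[-2G/n,0]$, and the second summand lies in $[0,4G/n]$. This proves (2). ∎

Below, $C$ denotes constants depending only on the kernel and the density, and

$$\Lambda=K*K*K*K-2K*K*K+K*K .$$

## Univariate kernel density estimation

### Density derivative estimation

Let $d=1$ and $K_h(x)=h^{-1}K(x/h)$. The derivative $f^{(\nu)}$ is estimated by

$$\hat f^{(\nu)}(x,h)=\frac1{nh^{\nu+1}}\sum_{i=1}^nK^{(\nu)}\Big(\frac{x-X_i}h\Big).$$

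We assume the following.

- The integers $\nu,k$ satisfy $0\le\nu<k$, and $h=h_n\to0$.
- $f\in C^{k+\nu}$ and $V(f^{(k+\nu)})<\infty$.
- $K\in C^\nu[-1,1]$ is even, vanishes outside $[-1,1]$, and satisfies $K^{(j)}(\pm1)=0$ for $0\le j<\nu$.
- $\int K=1$ and $\int x^jK(x)\,dx=0$ for $0<j<k$.

HKVZ use the finiteness of $V(f^{(k+\nu)})$ and the evenness of $K$ implicitly, in their formulae for the asymptotic bias and for its estimate. The second assumption gives $\int t^{2k+2\nu}d\mu<\infty$. By the Cauchy–Schwarz inequality $\mathcal Ff$ is then integrable, so $f$ is bounded.

### Estimate of the integrated square bias

The integrated square bias is $Ibias^2=V(K_h*f^{(\nu)}-f^{(\nu)})$. Replacing $f^{(\nu)}$ by $\hat f^{(\nu)}$ and expanding the square gives its estimate

$$\widehat{Ibias}^2=\frac{(-1)^\nu}{n^2h^{2\nu+1}}\sum_{i,j=1}^n\Lambda^{(2\nu)}\Big(\frac{X_i-X_j}h\Big).$$

Here $\Lambda^{(2\nu)}=L^{(\nu)}*L^{(\nu)}$ with $L=K*K-K$. This function is even, continuous and compactly supported.

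**Theorem 1.** *Under the assumptions of this section,*

$$E\,\widehat{Ibias}^2=Ibias^2+\frac{(-1)^\nu\Lambda^{(2\nu)}(0)}{nh^{2\nu+1}}+o(h^{2k}),$$

$$\operatorname{var}\widehat{Ibias}^2=\frac{2V(\Lambda^{(2\nu)})V(f)}{n^2h^{4\nu+1}}+o\big(n^{-1}h^{2k-2\nu}+n^{-2}h^{-4\nu-1}\big).$$

*Proof.* Put $\kappa(t)=\mathcal FK(ht)$. This function is real, uniformly bounded, and tends to $1$ pointwise. The vanishing moments give $|1-\kappa|\le C|ht|^k$, and $\nu$ integrations by parts give $|ht|^\nu|\kappa|\le C$. Hence $Ibias^2=\int t^{2\nu}(1-\kappa)^2d\mu=O(h^{2k})$, and by dominated convergence

$$\delta:=\int t^{2\nu}|1-\kappa|^3d\mu\le Ch^{2k}\int|1-\kappa|\,t^{2k+2\nu}d\mu=o(h^{2k}).$$

Take $W(x)=(-1)^\nu h^{-2\nu-1}\Lambda^{(2\nu)}(x/h)$. Then $\mathcal FW=t^{2\nu}\kappa^2(1-\kappa)^2$, so

$$\Big|Ibias^2-\int\mathcal FW\,d\mu\Big|\le C\delta,\qquad\int(\mathcal FW)^2d\mu\le Ch^{-2\nu}\delta .$$

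Also, by dominated convergence,

$$h^{4\nu+1}\int W^2\rho=\int\Lambda^{(2\nu)}(z)^2\rho(hz)\,dz\to V(\Lambda^{(2\nu)})V(f).$$

Both claims now follow from (1) and (2). ∎

**Remark.** Since $n^{-1}h^{2k-2\nu}\le h^{4k}+n^{-2}h^{-4\nu}$, the variance remainder is also $o(h^{4k}+n^{-2}h^{-4\nu-1})$, as stated by HKVZ. They omit the sign $(-1)^\nu$ and print $8k^2$ in place of $2$. The constant $8k^2$ belongs to the variance of $2k\,\widehat{Ibias}^2$, the quantity in their equation (4). Their corollary on the selected bandwidth is a separate assertion, which we neither use nor prove.

## Multivariate kernel density estimation

Let $d\ge1$, let $H$ be a symmetric positive definite $d\times d$ matrix with determinant $|H|$, and put $g_H(x)=|H|^{-1/2}g(H^{-1/2}x)$. The density estimate is

$$\hat f(x,H)=\frac1n\sum_{i=1}^nK_H(x-X_i).$$

We assume the following.

- $H=H_n$ satisfies $\|H\|\to0$, where $\|H\|=\|\operatorname{vec}H\|$ is the Euclidean norm of its entries.
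- All second order partial derivatives of $f$ are bounded, continuous and square integrable.
- $K$ is an even, square integrable probability density with $\int xx^TK(x)\,dx=\beta_2I_d$. The standard normal density, used by HKVZ, is an example.

We need only two consequences of the assumption on $f$. First, $\int\|t\|^4d\mu=V(\Delta f)<\infty$, where $\Delta$ is the Laplacian. Second, $f$ is bounded: integrating $f(x)\le f(x+y)-y^TDf(x)+C\|y\|^2$ over $y\in[-\frac12,\frac12]^d$ gives $f(x)\le1+Cd$.

### Estimate of the integrated square bias

The integrated square bias and its estimate are

$$Ibias^2=V(K_H*f-f),\qquad\widehat{Ibias}^2=\frac1{n^2}\sum_{i,j=1}^n\Lambda_H(X_i-X_j).$$

The function $\Lambda$ is even and integrable. It is bounded and continuous because $K$ is square integrable.

**Theorem 2.** *Under the assumptions of this section,*

$$E\,\widehat{Ibias}^2=Ibias^2+n^{-1}|H|^{-1/2}\Lambda(0)+o(\|H\|^2),$$

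$$\operatorname{var}\widehat{Ibias}^2=2n^{-2}|H|^{-1/2}V(\Lambda)V(f)+o\big(n^{-1}\|H\|^2+n^{-2}|H|^{-1/2}\big).$$

*Proof.* Put $\kappa(t)=\mathcal FK_H(t)=\int\cos(t^TH^{1/2}x)K(x)\,dx$. Then $|\kappa|\le1$, and the inequality $1-\cos s\le s^2/2$ gives

$$0\le1-\kappa(t)\le\tfrac12\beta_2\,t^THt\le C\|H\|\,\|t\|^2 .$$

Hence $Ibias^2=\int(1-\kappa)^2d\mu=O(\|H\|^2)$, and by dominated convergence

$$\int(1-\kappa)^3d\mu\le C\|H\|^2\int(1-\kappa)\|t\|^4d\mu=o(\|H\|^2). \tag{3}$$

Since $\mathcal F\Lambda_H=\kappa^2(1-\kappa)^2$, both of the functions

$$(1-\kappa)^2-\mathcal F\Lambda_H=(1+\kappa)(1-\kappa)^3\qquad\text{and}\qquad(\mathcal F\Lambda_H)^2=\kappa^4(1-\kappa)^4$$

lie between $0$ and $2(1-\kappa)^3$. So (3) yields

$$\int\mathcal F\Lambda_H\,d\mu=Ibias^2+o(\|H\|^2),\qquad\int(\mathcal F\Lambda_H)^2d\mu=o(\|H\|^2).$$

Finally, again by dominated convergence,

$$|H|^{1/2}\int\Lambda_H^2\,\rho=\int\Lambda^2(z)\rho(H^{1/2}z)\,dz\to V(\Lambda)V(f).$$

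Insert these three relations into (1) and (2) with $W=\Lambda_H$, noting that $n^{-1}Ibias^2=o(\|H\|^2)$. ∎

**Remark.** HKVZ print the diagonal term as $n^{-1}|H|^{-1/2}\Lambda_H(0)$. This counts the factor $|H|^{-1/2}$ twice, because $\Lambda_H(0)=|H|^{-1/2}\Lambda(0)$. The correction is necessary. For the normal kernel $\Lambda(0)=V(K*K-K)>0$, and at $H=n^{-2/(d+4)}I_d$ the two versions differ by more than any multiple of $\|H\|^2$ as $n\to\infty$.

**Remark.** The variance remainder of HKVZ is $o(\|H\|^2+n^{-2}|H|^{-1/2})$. Theorem 2 improves its first part by the factor $n^{-1}$ and does not need their condition $n^{-1}|H|^{-1/2}\to0$. The gain matters for $H=n^{-2/(d+4)}H_0$ with $H_0$ fixed, which is the optimal order. There $n^{-1}\|H\|^2$ and $n^{-2}|H|^{-1/2}$ have the same order, so the variance is asymptotically equivalent to its first term.

## Computations

For the standard normal kernel $\mathcal FK(t)=e^{-\|t\|^2/2}$. Integrating $\mathcal F\Lambda$ and its square gives the constants of Theorem 2:

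$$\Lambda(0)=\frac{2^{-d/2}-2\cdot3^{-d/2}+4^{-d/2}}{(2\pi)^{d/2}},\qquad V(\Lambda)=\frac1{(2\pi)^{d/2}}\sum_{j=0}^4(-1)^j\binom4j(4+j)^{-d/2}.$$

For this kernel, $Ibias^2$ in Theorem 2 may also be replaced by its asymptotic form $AIbias^2=\int s^2d\mu$, where $s=t^THt/2$. Indeed, $\kappa=e^{-s}$ satisfies $s\kappa\le1-\kappa\le s$. As in (3), it follows that

$$0\le AIbias^2-Ibias^2\le\int(1-\kappa^2)s^2d\mu=o(\|H\|^2).$$

## REFERENCES

Duong, T. and Hazelton, M.L. (2005). Cross-validation bandwidth matrices for multivariate kernel density estimation. *Scandinavian Journal of Statistics*, **32**, pp. 485–506.

Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli*, **14**, pp. 47–61.

Hall, P. and Marron, J.S. (1987). Estimation of integrated squared density derivatives. *Statistics & Probability Letters*, **6**, pp. 109–115.

Hall, P., Marron, J.S. and Park, B.U. (1992). Smoothed cross-validation. *Probability Theory and Related Fields*, **92**, pp. 1–20.

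Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, **19**, pp. 293–325.

Horová, I., Koláček, J. and Vopatová, K. (2013). Full bandwidth matrix selectors for gradient kernel density estimate. *Computational Statistics & Data Analysis*, **57**, pp. 364–376.

Horová, I., Koláček, J., Vopatová, K. and Zelinka, J. (HKVZ). *Contribution to Bandwidth Matrix Choice for Multivariate Kernel Density Estimate.*

Horová, I. and Zelinka, J. (2007). Contribution to the bandwidth choice for kernel density estimates. *Computational Statistics*, **22**, pp. 31–47.

Taylor, C.C. (1989). Bootstrap choice of the smoothing parameter in kernel density estimation. *Biometrika*, **76**, pp. 705–712.

Watson, G.S. and Leadbetter, M.R. (1963). On the estimation of the probability density, I. *Annals of Mathematical Statistics*, **34**, pp. 480–491.

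## Keywords

bandwidth matrix, integrated square bias, kernel estimate, Fourier transform
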